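# Sharp Limits of Lossless Compression Beyond the Hyperbolic Tangent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank of a single-hidden-layer network is the least width at which its function can be implemented. For hyperbolic tangent networks, Farrugia-Roberts showed that a network of this width can be found by sorting and merging units, and asked what happens in other architectures. We determine how much of this guarantee survives for ReLU, GELU, SiLU and softplus. We give a polynomial-time algorithm returning an exactly equivalent network whose width is at most $5/3$ times the rank. Assuming the Unique Games Conjecture, achieving any smaller constant is NP-hard. For ReLU networks whose function need only be preserved on a box, the threshold is exactly $3/2$. Weaker constant-factor lower bounds hold without the conjecture.

## 1 Introduction

Redundancy in a hyperbolic tangent layer is easy to find. After removing zero and constant units, and merging units that agree up to sign, no further lossless compression is possible (Sussmann, 1992). Farrugia-Roberts (2023) turns this fact into an efficient optimal compression algorithm for any number of inputs and outputs. In that work, computational hardness appears only once the weights may be perturbed.

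Just one of those operations is specific to tanh: merging a unit with its negation. That paper regards this operation as inessential to its analysis, and proposes extending optimal lossless compression to other nonlinearities. We show that the behaviour of a unit under negation sets a precise limit on such an extension.

For ReLU, GELU, SiLU and softplus, negating a unit's input changes its output by a linear function. These linear functions can cancel across many unrelated units. Our contributions measure how well an efficient algorithm can exploit the cancellations.

1. In Section 4, we express the rank as a matrix rank minimisation over the orientations of the units, extending known descriptions of minimal ReLU networks.
2. In Section 5, we give a polynomial-time lossless compression algorithm that is within a factor $5/3$ of optimal. For ReLU on a box, the factor is $3/2$.
3. In Section 6, we prove our main result: under the Unique Games Conjecture, improving either factor is NP-hard.

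There is thus a sharp transition at 40% redundancy. If a fraction $2/5+\eta$ of the units can be saved, our algorithm saves at least a fraction $\eta$. If only $2/5-\eta$ is promised, saving a fraction $\eta$ is intractable. For ReLU on a box, the transition is at one third.

## 2 Related work

We know of no earlier matching bounds, or constant-factor hardness, for lossless compression with these activations.

**Minimal representations.** Dereich and Kassing (2022) show that a scalar-valued shallow ReLU function with $k$ break hyperplanes needs $k$, $k+1$ or $k+2$ units, and characterise the three cases. Lindsey (2026) extends the characterisation to vector outputs. Theorem 4.2 follows this line of work, and we claim no novelty for it in the case of ReLU on $\mathbb R^n$. Our subject is the optimisation problem that it leaves to be solved.

**Activation symmetries.** Linear cancellations among ReLU units were studied by Petzka et al. (2020). Martinelli et al. (2024) catalogue the redundant groups of units for activations that are the sum of an even and a linear function. See also Ramakrishnan (2026) and Theiss et al. (2026).

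**Compression and its complexity.** Serra et al. (2020) compress ReLU networks losslessly on a bounded domain, with no guarantee relative to the optimum. Farrugia-Roberts (2023) proves that minimising the rank over a neighbourhood of a tanh parameter is NP-hard. Lee (2026) proves NP-hardness of minimising the size of a two-hidden-layer approximation to a given ReLU network. That reduction hides a satisfiability instance in the target function. In our setting, the target has an efficiently computable standard form.

**Matrix rank.** Minimising rank over a family of matrices is hard in general (Buss et al., 1999). We need a stronger property. Each binary choice costs one hidden unit and changes the matrix by rank one, so the gap must be the largest possible fraction of the number of choices. We obtain this gap from a theorem of Bansal and Khot (2009), using the correspondence between generic rank and matchings (Edmonds, 1967).

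## 3 Preliminaries

**Architecture.** A parameter $w$ with $n$ inputs, $m$ outputs and $h$ hidden units implements
$$f_w(x)=d+\sum_{i=1}^h a_i\,\sigma(b_i\cdot x+c_i),\qquad a_i,d\in\mathbb R^m,\quad b_i\in\mathbb R^n,\quad c_i\in\mathbb R .$$
Fix $\sigma$ to be one of ReLU $\max(z,0)$, softplus $\log(1+e^z)$, SiLU $z/(1+e^{-z})$, or GELU $z\Phi(z)$, where $\Phi$ is the standard normal distribution function. Each satisfies $\sigma(z)-\sigma(-z)=z$. Hence
$$\sigma(z)=\psi(z)+z/2\qquad\text{with }\psi\text{ even}.$$

**Domain and rank.** Fix the domain $X$ to be $\mathbb R^n$ or the box $[-1,1]^n$. Then $\operatorname{rank}(w)$ is the least number of hidden units of a real parameter whose function equals $f_w$ on $X$. We write $\operatorname{rk}$ for matrix rank. Two constants let us treat all cases together.

| Setting | $\kappa$ | $\theta=(2\kappa+1)/(\kappa+1)$ |
|---|---|---|
| ReLU on the box | 1 | $3/2$ |
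| All other cases | 2 | $5/3$ |

A linear map of rank one can be implemented with $\kappa$ units. In general we use $g\cdot x=\sigma(g\cdot x)-\sigma(-g\cdot x)$. When $\kappa=1$ we use $g\cdot x=\sigma(g\cdot x+\|g\|_1)-\|g\|_1$.

**Flat and aligned units.** Call $(b,c)$ *flat* if $b=0$, or if $\kappa=1$ and $|c|\ge\|b\|_1$. A flat unit is affine on $X$. Two non-flat pairs are *aligned* if $(b,c)=t(b',c')$, where $t$ is any nonzero real for ReLU and $t=\pm1$ for the other activations. For these $t$, we have $\psi(tz)=|t|\psi(z)$.

**Computational complexity.** Input weights are rationals written in binary, and $n,m$ are part of the input. Constants $\sigma(c)$ absorbed into the output bias are kept symbolically. We use two hardness results about graphs on $N$ vertices. In both, $\delta>0$ is any sufficiently small constant.

**Theorem 3.1** (Bansal and Khot, 2009). *Assume the Unique Games Conjecture (Khot, 2002). It is NP-hard to distinguish graphs with two disjoint independent sets, each of size at least $(1/2-\delta)N$, from graphs with no independent set of size at least $\delta N$.*

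**Theorem 3.2** (OpenAI, 2026). *It is NP-hard to distinguish three-colourable graphs from graphs with no independent set of size at least $\delta N$.*

The second result is from a recent preprint. We use it only for Theorem 6.2(iii).

## 4 Orientations and rank

A *standard form* of a function on $X$ is an expression
$$f(x)=d+\tfrac12Lx+\sum_{i=1}^k a_i\,\psi(b_i\cdot x+c_i), \tag{1}$$
where $L\in\mathbb R^{m\times n}$, every $a_i\ne0$, and the pairs $(b_i,c_i)$ are non-flat and pairwise unaligned. We call the $k$ summands *ridges*.

A standard form of $f_w$ can be computed in polynomial time. Move the flat units and the affine parts of the other units into $d+\frac12Lx$, merge aligned ridges, and discard those with coefficient zero. The remaining ridges cannot cancel.

**Lemma 4.1.** *Let the pairs $(b_i,c_i)$ be non-flat and pairwise unaligned. If $\sum_i a_i\psi(b_i\cdot x+c_i)$ is affine on $X$, then every $a_i=0$.*

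*Proof sketch (full proof in Appendix A).* Otherwise some term has a kink, a complex pole or a Gaussian tail that no other term matches. ◊

Given a standard form, a vector of *orientations* $s\in\{\pm1\}^k$, and a set $D\subseteq\{1,\dots,k\}$ of *doubled* ridges, define
$$R(s)=L-\sum_{i=1}^k s_i\,a_ib_i^{\top},\qquad K_D=\{x\in\mathbb R^n: b_i\cdot x=0\text{ for all }i\in D\},$$
$$\operatorname{cost}(s,D)=k+|D|+\kappa\,\operatorname{rk}\big(R(s)|_{K_D}\big).$$

**Theorem 4.2** (Rank formula). *For any standard form of $f_w$,*
$$\operatorname{rank}(w)=\min_{s,D}\operatorname{cost}(s,D).$$
*Given a rational standard form and $(s,D)$, a parameter $\mathrm{Build}(s,D)$ implementing it with $\operatorname{cost}(s,D)$ units is computable in polynomial time.*

*Proof.* ($\le$): Let $r=\operatorname{rk}(R(s)|_{K_D})$. Decomposing $\mathbb R^n$ into $K_D$ and its orthogonal complement gives
$$R(s)=\sum_{i\in D}p_ib_i^\top+\sum_{j=1}^r q_jg_j^\top$$
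for vectors $p_i,q_j,g_j$ computable by Gaussian elimination. Write $z_i=b_i\cdot x+c_i$.

- For every ridge, use the unit $a_i\sigma(s_iz_i)=a_i\psi(z_i)+\frac12s_ia_iz_i$.
- For $i\in D$, add $\frac12p_i(\sigma(z_i)-\sigma(-z_i))=\frac12p_iz_i$. This needs one extra unit, since one orientation is already present.
- Implement each $\frac12q_j(g_j\cdot x)$ with $\kappa$ units.

The sum agrees with (1) up to a constant, which the output bias supplies.

($\ge$): Consider an equivalent parameter with $h'$ units. Group its non-flat units by alignment. After rescaling ReLU units, each group has incoming weights and biases $\pm(b,c)$ for one pair $(b,c)$. Take this pair to be $(b_i,c_i)$ if the group is aligned with ridge $i$.

With $z=b\cdot x+c$, a group contributes $\alpha\psi(z)+\frac12\alpha'z$. Here $\alpha$ is the sum of its outgoing weights and $\alpha'$ is their sum signed by orientation. By Lemma 4.1, each ridge $i$ has a group with $\alpha=a_i$, and all other groups have $\alpha=0$.

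Let $D$ contain the ridges whose groups have at least two units. For $i\notin D$, we have $\alpha'=s_ia_i$ for a sign $s_i$. For $i\in D$, set $s_i=1$ and write $\alpha'=a_i+p_i$.

Each other group, and each flat unit, contributes an affine map whose linear part has rank at most one. If that part is nonzero, it uses at least $\kappa$ units. Indeed, a singleton group with $\alpha=0$ contributes nothing, and flat units are constant when $\kappa=2$.

Suppose there are $r$ such nonzero linear parts. Then $h'\ge k+|D|+\kappa r$. Comparing linear parts with (1) shows that $R(s)-\sum_{i\in D}p_ib_i^\top$ has rank at most $r$. This matrix agrees with $R(s)$ on $K_D$, so $h'\ge\operatorname{cost}(s,D)$. ∎

## 5 Lossless compression within a constant factor

We combine two strategies. If the incoming weights of the ridges span a small space, we double a basis of that space. If they are nearly independent, almost every orientation controls its own column of $R(s)$ in suitable coordinates. We then choose these orientations greedily, adapting the maximal-matching approximation for vertex cover (see Garey and Johnson, 1979).

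**Algorithm 5.1** (Near-optimal lossless compression). On input $w$:

*Stage 1: Find a basis among the ridges.*

1. Compute a standard form (1).
2. Choose $I\subseteq\{1,\dots,k\}$ indexing a basis of the span of the $b_i$. Let $J$ be its complement.
3. Find vectors $y_i$, for $i\in I$, with $b_i\cdot y_i=1$ and $b_{i'}\cdot y_i=0$ for $i'\in I\setminus\{i\}$.

*Stage 2: For each $t\in\{+1,-1\}$, construct orientations $s^t$.*

4. Set $s^t_j=t$ for $j\in J$. Set $M=L-t\sum_{j\in J}a_jb_j^\top$ and $U=L(K_I)$.
5. For each $i\in I$ in turn:
   - if some sign $s^t_i$ gives $My_i-s^t_ia_i\in U$, choose it;
   - otherwise set $s^t_i=1$ and enlarge the subspace $U$ by both vectors $My_i\pm a_i$.

*Stage 3: Keep the best candidate.*

6. Return the narrowest of $w$, $\mathrm{Build}(s^{+1},I)$, $\mathrm{Build}(s^{+1},\emptyset)$ and $\mathrm{Build}(s^{-1},\emptyset)$.

**Theorem 5.2** (Algorithm 5.1 correctness). *The algorithm runs in polynomial time and returns a parameter equivalent to $w$. Its width is at most $\theta\operatorname{rank}(w)$, and also at most $\operatorname{rank}(w)+\min(n,\kappa m)$.*

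*Proof.* Equivalence follows from Theorem 4.2. The remaining computations are Gaussian eliminations on vectors of polynomial bit length.

Let $(s^\star,D^\star)$ be optimal, and put
$$r^\star=\operatorname{rk}(R(s^\star)|_{K_{D^\star}}),\qquad r_0=\dim L(K_I).$$
Every $b_i$ is orthogonal to $K_I$. Hence $K_I\subseteq K_{D^\star}$, and every $R(s)$ equals $L$ on $K_I$. It follows that $r_0\le r^\star$, and that the candidate with $D=I$ has width
$$h_1=k+|I|+\kappa r_0 .$$

Choose $t$ agreeing with $s^\star$ on at least half of $J$. Let $s'$ equal $s^\star$ on $I$ and $t$ on $J$. Changing one orientation changes $R$ by a matrix of rank one, and $K_{D^\star}$ has codimension at most $|D^\star|$. Therefore
$$\operatorname{rk}R(s')\le|D^\star|+r^\star+|J|/2 .$$

For any $s$ equal to $t$ on $J$, the image of $R(s)$ is spanned by $L(K_I)$ and the vectors $My_i-s_ia_i$ for $i\in I$. Suppose step 5 enlarges $U$ exactly $q$ times. The final $U$ contains the image of $R(s^t)$, so $\operatorname{rk}R(s^t)\le r_0+2q$.

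At each enlargement, $My_i-s'_ia_i$ lies outside the current $U$. That space contains $L(K_I)$ and the corresponding vectors from all earlier enlargements. Thus $\operatorname{rk}R(s')\ge r_0+q$, and so $\operatorname{rk}R(s^t)\le2\operatorname{rk}R(s')-r_0$. The candidate $(s^t,\emptyset)$ therefore has width
$$h_2\le k+\kappa\big(2|D^\star|+2r^\star+|J|-r_0\big).$$

Since $|I|+|J|=k$ and $r_0\le r^\star$,
$$\begin{aligned}\kappa h_1+h_2&\le(2\kappa+1)k+2\kappa|D^\star|+2\kappa r^\star+\kappa(\kappa-1)r_0\\&\le(2\kappa+1)\big(k+|D^\star|+\kappa r^\star\big).\end{aligned}$$
Dividing by $\kappa+1$ gives $\min(h_1,h_2)\le\theta\operatorname{rank}(w)$.

For the additive bound, $h_1\le\operatorname{rank}(w)+n$ and $h_2\le k+\kappa m\le\operatorname{rank}(w)+\kappa m$. ∎

## 6 Computational complexity of rank

An algorithm *bounds the rank within factor $\alpha$* if it outputs a number between $\operatorname{rank}(w)$ and $\alpha\operatorname{rank}(w)$. It *bounds the rank within additive error $\Delta$* if its output lies between $\operatorname{rank}(w)$ and $\operatorname{rank}(w)+\Delta$. A lossless compression algorithm provides such a bound through the width of its output.

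Exact computation is already hard for scalar networks.

**Proposition 6.1.** *For $n=m=1$, deciding whether a parameter with $h$ units has rank less than $h$ is NP-hard.*

*Proof.* Given positive integers $a_1,\dots,a_k$, consider the standard form $\sum_i a_i\psi(x+i/(k+1))$. Doubling one ridge implements it with $h=k+1$ units. By Theorem 4.2, the rank is less than $h$ exactly when $\sum_i s_ia_i=0$ for some signs $s_i$. This is the NP-complete partition problem (Garey and Johnson, 1979). ∎

That reduction gives a gap of one unit. Our main result shows that both guarantees of Theorem 5.2 are sharp.

**Theorem 6.2.** *Fix a sufficiently small $\eta>0$.*

*(i) Assuming the Unique Games Conjecture, it is NP-hard to distinguish parameters of width $h$ with $\operatorname{rank}(w)\le(1/\theta+\eta)h$ from those with $\operatorname{rank}(w)\ge(1-\eta)h$.*

*(ii) Under the same assumption, it is NP-hard to bound the rank within factor $\theta-\eta$, or within additive error $(1-\eta)\min(n,\kappa m)$.*

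*(iii) Without the assumption, it is NP-hard to bound the rank within factor $15/13-\eta$ when $\kappa=2$, and within factor $9/8-\eta$ when $\kappa=1$.*

The reduction needs weights with few accidental linear dependencies. A *matching* in a matrix is a set of nonzero entries in distinct rows and columns. Let $\nu(M)$ be the largest size of a matching in $M$. By König's theorem, $\nu(M)$ is also the least number of rows and columns covering all nonzero entries.

**Lemma 6.3** (Nearly generic weights). *Fix $\delta>0$. In time polynomial in $E$, one can compute positive integers $\xi_1,\dots,\xi_E$ with the following property. If the nonzero entries of a matrix $M$ come from this list, with no index used twice, then $\operatorname{rk}M\ge(1-\delta)\nu(M)$.*

*Proof sketch (full proof in Appendix B).* Suitable powers of a large integer reduce the question to a matrix whose bipartite graph has no short cycles. Rescale it so that its squared entries are doubly stochastic. Its low spectral moments then agree with those of a matching polynomial. A lower bound on the permanent shows that this polynomial has few roots near zero. ◊

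For a graph $G$, let $\tau(G)$ be the least number of vertices whose deletion leaves a bipartite graph.

**Theorem 6.4** (Reduction). *Fix $\delta>0$. From a graph $G$ on $N$ vertices, one can construct in polynomial time a parameter $w_G$ with $\kappa N$ inputs, $N$ outputs and $(2\kappa+1)N$ hidden units, such that*
$$\kappa\,\tau(G)-4\delta N\ \le\ \operatorname{rank}(w_G)-(\kappa+1)N\ \le\ 2\kappa\,\tau(G).$$

*Proof.* We use one ridge for each row and each column of a weighted adjacency matrix. Their orientations act as vertex colours.

**(Construction.)** Index the outputs by the vertex set $V$, and the inputs by $P=V\times\{1,\dots,\kappa\}$. Call $(v,j)\in P$ a *copy* of $v$.

Define a $V\times P$ matrix $W$ using Lemma 6.3 with $E=\kappa N^2$. If $p$ is a copy of $u$ or of a neighbour of $u$, let $W_{up}$ be a previously unused member of the list. Otherwise let $W_{up}=0$. Put $\varepsilon_{up}=+1$ if $p$ is a copy of $u$, and $\varepsilon_{up}=-1$ otherwise.

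Take a standard form with $d=0$, $L=0$ and $k=(\kappa+1)N$ ridges, indexed by $V\sqcup P$:
$$\begin{aligned}a_u&=\mathbf e_u,&b_u&=(W_{up})_{p\in P}&&(u\in V),\\ a_p&=(-\varepsilon_{up}W_{up})_{u\in V},&b_p&=\mathbf e_p&&(p\in P).\end{aligned}$$
Here $\mathbf e_u,\mathbf e_p$ are standard basis vectors. All these vectors are nonzero.

Number the ridges $i=1,\dots,k$ and set $c_i=\|b_i\|_\infty\,i/(k+1)$. The ratios $|c_i|/\|b_i\|_\infty$ are distinct and less than one, so the ridges are unaligned and non-flat. By construction,
$$R(s)_{up}=(\varepsilon_{up}s_p-s_u)\,W_{up}. \tag{2}$$

Let $w_G=\mathrm{Build}((1,\dots,1),P)$. Since $K_P=\{0\}$, it has $k+\kappa N=(2\kappa+1)N$ units.

**(Upper bound.)** Choose $S\subseteq V$ of size $\tau(G)$ and $\chi:V\to\{\pm1\}$ properly colouring $G-S$. Give each vertex $u$ and all its copies the orientation $\chi(u)$. Let $D$ consist of the $\kappa|S|$ copies of vertices in $S$.

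Restricting to $K_D$ deletes the columns in $D$. By (2), every row outside $S$ is then zero. Hence $\operatorname{cost}(s,D)\le k+\kappa|S|+\kappa|S|$.

**(Lower bound.)** Let $(s,D)$ minimise the cost. The vectors $b_i$ for $i\in D$ are linearly independent, since otherwise we could shrink $D$ without changing $K_D$. Write $D_V=D\cap V$ and $D_P=D\cap P$.

*Step 1: Pass to a matrix with no repeated weights.* Delete the columns in $D_P$ from $W$ and from $R(s)$. Let $W_u$ denote the remaining part of row $u$ of $W$. The rows $W_u$ for $u\in D_V$ are linearly independent, and their common kernel is identified with $K_D$.

Split $W_u=W_u^{=}+W_u^{\ne}$. The first part keeps the entries with $\varepsilon_{up}s_p=s_u$, and the second keeps the others. By (2), row $u$ of $R(s)$ is $-2s_uW_u^{\ne}$.

Let $M$ have a row $W_u^{\ne}$ for every $u\in V$, and a further row $W_u^{=}$ for every $u\in D_V$. Its row space is spanned by the rows of $R(s)$ together with the $W_u$ for $u\in D_V$. Consequently
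$$\operatorname{rk}(R(s)|_{K_D})=\operatorname{rk}M-|D_V|.$$
Each entry of $W$ occurs at most once in $M$. Since $\nu(M)\le\kappa N$, Lemma 6.3 gives $\operatorname{rk}M\ge\nu(M)-\delta\kappa N$.

*Step 2: Charge the cost to vertices.* Cover the nonzero entries of $M$ by $\nu(M)$ rows and columns. Let $\Gamma\subseteq P\setminus D_P$ be the set of columns used. Let $\gamma_u\in\{0,1,2\}$ count the rows used that belong to $u$. As $\kappa^2\le4$,
$$\operatorname{cost}(s,D)-k+4\delta N\ \ge\ |D_P|+\kappa|\Gamma|+\kappa\sum_u\gamma_u-(\kappa-1)|D_V|. \tag{3}$$

Let $F=\{u\in D_V:\gamma_u=0\}$. The rows $W_u$ for $u\in F$ are linearly independent and supported on $\Gamma$, so $|F|\le|\Gamma|$. The right side of (3) is therefore at least $\sum_u\pi_u$, where
$$\pi_u=\#\{\text{copies of }u\text{ in }D_P\cup\Gamma\}+\Big(\kappa\gamma_u-(\kappa-1)\,\mathbf 1[u\in D_V\setminus F]\Big).$$
The bracketed term is nonnegative, because $\gamma_u\ge1$ on $D_V\setminus F$.

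*Step 3: Vertices of small charge induce a bipartite graph.* Let $Z=\{u:\pi_u<\kappa\}$. Each $u\in Z$ has a copy $p(u)$ outside $D_P\cup\Gamma$. Colour $u$ by $s_{p(u)}$.

Suppose adjacent $u,v\in Z$ receive the same colour. Then $\varepsilon_{u,p(u)}s_{p(u)}$ and $\varepsilon_{u,p(v)}s_{p(v)}$ have opposite signs. So one of the nonzero entries $W_{u,p(u)},W_{u,p(v)}$ belongs to $W_u^{=}$, and the other belongs to $W_u^{\ne}$.

Neither column is in $\Gamma$, so every row of $M$ belonging to $u$ is in the cover. If $u\notin D_V$, then $\gamma_u=1$ and $\pi_u\ge\kappa$. If $u\in D_V$, then $\gamma_u=2$ and $\pi_u\ge\kappa+1$. Both cases contradict $u\in Z$.

Thus $Z$ induces a bipartite graph, and
$$\sum_u\pi_u\ge\kappa|V\setminus Z|\ge\kappa\,\tau(G).$$
Together with (3) and Theorem 4.2, this proves the lower bound. ∎

*Proof of Theorem 6.2.* Apply Theorem 6.4 with $\delta$ sufficiently small in terms of $\eta$. We have $h=(2\kappa+1)N$ and $h/\theta=(\kappa+1)N$.

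If $G$ has no independent set of size at least $\delta N$, then $\tau(G)\ge(1-2\delta)N$. Hence
$$\operatorname{rank}(w_G)\ge h-8\delta N. \tag{4}$$

If $G$ has two disjoint independent sets of size at least $(1/2-\delta)N$, then $\tau(G)\le2\delta N$. Hence
$$\operatorname{rank}(w_G)\le h/\theta+8\delta N. \tag{5}$$

Theorem 3.1 now gives (i). The ratio of the bounds (4) and (5) tends to $\theta$ as $\delta\to0$. Their difference is $(\kappa-16\delta)N$, while $\min(n,\kappa m)=\kappa N$. This gives (ii).

If $G$ is three-colourable, then $\tau(G)\le N/3$, so $\operatorname{rank}(w_G)\le(5\kappa+3)N/3$. The ratio of (4) to this bound tends to $(6\kappa+3)/(5\kappa+3)$. Theorem 3.2 gives (iii). ∎

**Remark 6.5** (A bound from classical results alone). Some constant factor greater than one is NP-hard independently of Theorems 3.1 and 3.2.

Given a cubic graph, create $\kappa$ ridges for each edge $uv$. Give each its own input coordinate $p$, with $b_p=\mathbf e_p$, $a_p=\mathbf e_u-\mathbf e_v$ and $c_p=0$. Let column $p$ of $L$ be $\mathbf e_u+\mathbf e_v$. Then column $p$ of $R(s)$ is $2\mathbf e_u$ or $2\mathbf e_v$, so it selects an endpoint.

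Each vertex selected by a column outside $D$ costs $\kappa$. Each edge missed by these vertices has all its ridges doubled, which also costs $\kappa$. The rank is therefore $\kappa$ times the sum of the edge count and the minimum vertex cover size. The edge count is at most three times the cover size, and vertex cover in cubic graphs is APX-hard (Alimonti and Kann, 2000).

## 7 Discussion

For tanh, optimal lossless compression takes polynomial time. For the four activations studied here, the best efficiently achievable factor is $5/3$, or $3/2$ for ReLU on a box, assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. Three questions clarify the scope of this conclusion.

**Which layers are affected?** The hard instances have width proportional to their input and output dimensions. When the rank is much larger than either dimension, the additive guarantee in Theorem 5.2 is nearly optimal. A freely trainable linear skip connection removes the difficulty altogether. It absorbs $R(s)$, so the minimum width is the number of ridges.

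**Does hardness require large weights?** Lemma 6.3 uses large integers only to make the reduction deterministic. Suppose the nonzero entries of $W$ are instead independent and uniform in $\{1,\dots,q\}$.

For fixed $(s,D)$, place a maximum matching of $M$ on the diagonal and reveal its entries last, in order. Each new leading submatrix has greater rank than the previous one for all but at most one value of its new diagonal entry. Thus $\operatorname{rk}M<\nu(M)-\delta\kappa N$ has probability at most $2^{\kappa N}q^{-\delta\kappa N}$.

There are $4^{(\kappa+1)N}$ pairs $(s,D)$, so a constant $q=q(\delta)$ suffices for a union bound. Under randomised reductions, Theorem 6.2 therefore holds with bounded integer incoming and outgoing weights, and biases of logarithmic bit length.

**What happens for other symmetries?** For squared ReLU, $\sigma(z)+\sigma(-z)=z^2$. The residual is then a tuple of quadratic forms, and a tensor rank takes the place of matrix rank. We leave the threshold for that activation open. We also leave open the thresholds for deeper networks, and for the proximate rank with the activations considered here.

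## References

- P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237, 2000.
- N. Bansal and S. Khot. Optimal long code test with one free bit. *FOCS*, 2009.
- J. F. Buss, G. S. Frandsen and J. O. Shallit. The computational complexity of some problems of linear algebra. *Journal of Computer and System Sciences* 58, 1999.
- S. Dereich and S. Kassing. On minimal representations of shallow ReLU networks. *Neural Networks* 148, 2022. arXiv:2108.05643.
- J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards* 71B, 1967.
- G. P. Egorychev. The solution of van der Waerden's problem for permanents. *Advances in Mathematics* 42, 1981.
- D. I. Falikman. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Mathematical Notes* 29, 1981.
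- M. Farrugia-Roberts. Proximity to losslessly compressible parameters. arXiv:2306.02834, 2023.
- S. Fenner, R. Gurjar and T. Thierauf. Bipartite perfect matching is in quasi-NC. *STOC*, 2016.
- M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
- C. D. Godsil. Matchings and walks in graphs. *Journal of Graph Theory* 5, 1981.
- O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Communications in Mathematical Physics* 25, 1972.
- S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.
- S. Lee. NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks. arXiv:2610.11313, 2026.
- K. A. Lindsey. The geometry of limits in ReLU function spaces. arXiv:2610.33779, 2026.
- W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. *Geometric and Functional Analysis* 4, 1994.
- F. Martinelli, B. Şimşek, W. Gerstner and J. Brea. Expand-and-Cluster: Parameter recovery of neural networks. *ICML*, 2024.
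- OpenAI. Hardness of finding large independent sets in three-colorable graphs. Preprint, github.com/openai/math, September 2026.
- H. Petzka, M. Trimmel and C. Sminchisescu. Notes on the symmetries of 2-layer ReLU-networks. *Northern Lights Deep Learning Workshop*, 2020.
- P. Ramakrishnan. A complete symmetry classification of shallow ReLU networks. arXiv:2604.14037, 2026.
- T. Serra, A. Kumar and S. Ramalingam. Lossless compression of deep neural networks. *CPAIOR*, 2020.
- R. Sinkhorn and P. Knopp. Concerning nonnegative matrices and doubly stochastic matrices. *Pacific Journal of Mathematics* 21, 1967.
- H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 1992.
- M. Theiss, L. Braun, A. M. Saxe and E. Grant. Parameter symmetries determine representational geometry in overparameterized nonlinear networks. arXiv:2609.39078, 2026.

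# Appendices

Appendix A proves Lemma 4.1, and Appendix B proves Lemma 6.3.

## A Independence of ridges

*Proof of Lemma 4.1.* Working one output at a time, assume the $a_i$ are scalars. Discard the terms with $a_i=0$, and suppose some remain.

**(ReLU.)** Here $\psi(z)=|z|/2$. The hyperplanes $b_i\cdot x+c_i=0$ are distinct, and each meets the interior of $X$. At an interior point lying on exactly one of them, the sum is not differentiable. This is a contradiction.

**(Reduction to one variable.)** The other activations are real analytic, so the sum is affine on all of $\mathbb R^n$. Choose $g$ orthogonal to none of the nonzero vectors among the $b_i$ and $b_i\pm b_j$, and put $\beta_i=b_i\cdot g$. Then $\beta_i\ne0$, and the pairs $(\beta_i,c_i)$ are distinct up to sign.

Since $\psi$ is even, we may negate pairs so that all $\beta_i>0$. Differentiating twice along $x=tg$ gives
$$\sum_i a_i\beta_i^2\,\sigma''(\beta_it+c_i)=0\qquad(t\in\mathbb R). \tag{6}$$

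**(Softplus and SiLU.)** The function $\sigma''$ is meromorphic on $\mathbb C$, with poles exactly at the odd multiples of $\pi\mathrm i$. Hence (6) is an identity of meromorphic functions.

Choose $j$ with $\beta_j$ largest, and let $t_0=(\pi\mathrm i-c_j)/\beta_j$. The imaginary part of $\beta_it_0+c_i$ is $\pi\beta_i/\beta_j\in(0,\pi]$. So term $i$ has a pole at $t_0$ exactly when $\beta_i=\beta_j$ and $c_i=c_j$. Only term $j$ has a pole there, contradicting (6).

**(GELU.)** Here $\sigma''(z)=(2-z^2)e^{-z^2/2}/\sqrt{2\pi}$. Choose $j$ with $(\beta_j,c_j)$ lexicographically least. As $t\to+\infty$, the ratio of every other term in (6) to term $j$ tends to zero. This again contradicts (6). ∎

## B Construction of nearly generic weights

The proof combines three known ideas. Fenner et al. (2016) use edge weights to exclude short cycles from a union of extremal matchings. Spectra of graphs without short cycles can be compared with matching polynomials (Godsil, 1981). Bounding the number of roots near zero through their product is the device of Lück (1994).

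We use the following published results.

- **Scaling** (Sinkhorn and Knopp, 1967). If a nonnegative square matrix has a perfect matching, alternately normalising its rows and columns converges to a doubly stochastic matrix.
- **Permanents** (Egorychev, 1981; Falikman, 1981). A doubly stochastic $\nu\times\nu$ matrix has permanent at least $\nu!/\nu^\nu\ge e^{-\nu}$.
- **Matching polynomials** (Heilmann and Lieb, 1972). Consider a graph on $2\nu$ vertices with nonnegative edge weights summing to at most one at each vertex. Let $m_j$ be the sum, over matchings of size $j$, of the product of their weights. All roots of $\sum_j(-1)^jm_jx^{2\nu-2j}$ are real and lie in $[-2,2]$.

*Proof of Lemma 6.3.*

**(Construction.)** Fix an even $\ell$ with $H_\ell=\sum_{j=1}^\ell 1/j\ge3/\delta$. Put
$$Q=\ell E^\ell+1,\qquad\omega(i)=\sum_{j=1}^{\ell}i^jQ^{j-1},\qquad T=E!+2,\qquad\xi_i=T^{\omega(i)}.$$
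Since $\ell$ is constant, these integers have polynomial bit length and are computable in time polynomial in $E$.

For a subset of $\{1,\dots,E\}$ of size at most $\ell$, the base-$Q$ digits of its total $\omega$-weight are its first $\ell$ power sums. By Newton's identities, two such subsets of equal size and equal weight coincide.

Let $M$ be as in the statement, and put $\nu=\nu(M)$. We may assume $\nu\ge1$. Passing to a submatrix, assume $M$ is $\nu\times\nu$ and has a perfect matching. View its nonzero entries as edges of a bipartite graph, and write $\omega_{uv}$ for the exponent of entry $(u,v)$.

**(Removing short cycles.)** Let $M(t)$ be obtained by replacing $T$ by a variable $t$. Each minor of $M(t)$ is an integer polynomial whose coefficients have absolute value at most $E!$. By Cauchy's root bound, it can vanish at $T$ only if it vanishes identically. Hence $\operatorname{rk}M\ge\operatorname{rk}M(t)$ for every real $t$.

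Linear programming duality for maximum-weight perfect matching gives real potentials with $\omega_{uv}\le\rho_u+\rho'_v$ on every edge, and with equality on some perfect matching. Multiply row $u$ of $M(t)$ by $t^{-\rho_u}$ and column $v$ by $t^{-\rho'_v}$. As $t\to\infty$, the result tends to the zero-one matrix $A$ marking the edges where equality holds. Rank cannot increase in a limit, so $\operatorname{rk}M\ge\operatorname{rk}A$.

The graph of $A$ has a perfect matching. On any of its cycles, the two alternating edge sets have the same $\omega$-weight, namely the sum of the potentials on the cycle. These sets are disjoint and have equal size. By the choice of $\omega$, the graph has no cycle of length at most $2\ell$.

**(Rescaling.)** Let $S$ be the doubly stochastic limit obtained by scaling $A$, and put $B_{uv}=\sqrt{S_{uv}}$. Since $A$ is a zero-one matrix, $B$ is also a limit of row and column scalings of $A$. Hence $\operatorname{rk}A\ge\operatorname{rk}B$, and the graph of $B$ has no cycle of length at most $2\ell$.

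**(Comparing moments.)** Define $m_j$ using the edge weights $S_{uv}$, and let $\lambda_1,\dots,\lambda_\nu$ be the roots of $\sum_j(-1)^jm_jz^{\nu-j}$. The results quoted above give
$$0<\lambda_i\le4,\qquad\prod_i\lambda_i=m_\nu=\operatorname{per}S\ge e^{-\nu}.$$

By the Cauchy–Binet formula, the $j$th elementary symmetric function of the eigenvalues of $BB^\top$ is the sum of the squared $j\times j$ minors of $B$. For $j\le\ell$, each such submatrix has at most one perfect matching, since two would create a cycle of length at most $2j$. The sum therefore equals $m_j$.

Newton's identities now show that the eigenvalues of $BB^\top$ and the $\lambda_i$ have the same first $\ell$ power sums. Since $\ell$ is even,
$$\nu-\operatorname{rk}B\ \le\ \operatorname{tr}\big((\mathrm{Id}-BB^\top/4)^\ell\big)\ =\ \sum_i(1-\lambda_i/4)^\ell .$$

For $0<y\le1$, we have $\log(1/y)=\sum_{j\ge1}(1-y)^j/j\ge H_\ell(1-y)^\ell$. Therefore
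$$\nu-\operatorname{rk}B\ \le\ \frac1{H_\ell}\sum_i\log\frac4{\lambda_i}\ \le\ \frac{(1+\log4)\,\nu}{H_\ell}\ \le\ \delta\nu .$$
Thus $\operatorname{rk}M\ge\operatorname{rk}A\ge\operatorname{rk}B\ge(1-\delta)\nu$. ∎
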